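\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{subsection}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[The Particle Limit of Mean-field Singular Controls]{The Particle Limit of Mean-field Singular Controls and the Emergence of Major Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ diffusions which interact through their empirical mean. A central planner steers them with a regular control and with a singular control of positive proportional cost. The coefficients are Lipschitz in the state and the mean and have recession functions, and the costs are bounded below. We prove that the optimal values converge as $N\to\infty$, but not always to the value of the mean-field singular control problem. The planner may push a few particles to a distance of order $N$, and their individual noises then act as a common noise. The limit is the infimum over $K$ of the values of a mean-field problem with $K$ major players governed by the recession coefficients. It equals the usual mean-field value if the recession volatility vanishes on the states that a major player can reach. When the recession drift is linear, in particular when the drift is bounded, this condition is also necessary for the mean-field limit to hold for all costs.
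\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,P)$. Zhang \cite{Z} studied the stochastic maximum principle for the mean-field equation
\begin{equation}\label{mf}
\left\{
\begin{aligned}
\mathrm{d}X(t)&=b(t,X(t),\E[X(t)],u(t))\dd t\\
&\quad+\sigma(t,X(t),\E[X(t)])\dd W(t)+G(t)\dd\eta(t),\\
X(0-)&=x_0\in\R^n ,
\end{aligned}\right.
\end{equation}
where $u$ takes values in a compact set $U$ and $\eta$ is nondecreasing. The cost is
\begin{equation}\label{mfcost}
\E\Big[\int_0^T f(t,X(t),\E[X(t)],u(t))\dd t+h(X(T),\E[X(T)])+\int_0^T\varphi(t)\dd\eta(t)\Big].
\end{equation}
We call its infimum $V$.

Equation \eqref{mf} is introduced in \cite{Z} as a limit of interacting particles. Its controls react to the noise of the individual, so in the associated planner's problem we give each particle its own control:
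\begin{equation}\label{part}
\mathrm{d}X^i=b(t,X^i,y,u^i)\dd t+\sigma(t,X^i,y)\dd W^i+G\dd\eta^i,\qquad y=\frac1N\sum_{i=1}^NX^i ,
\end{equation}
with $X^i(0-)=x_0$. Let $V_N$ be the infimum of
\begin{equation}\label{partcost}
J_N=\frac1N\sum_{i=1}^N\E\Big[\int_0^Tf(t,X^i,y,u^i)\dd t+h(X^i(T),y(T))+\int_0^T\varphi\dd\eta^i\Big].
\end{equation}
Does $V_N$ converge to $V$? If not, which problem does the planner of a large system solve?

For regular controls, convergence to the mean-field value was proved by Lacker \cite{L} and, with common noise, by Djete, Possama\"{\i} and Tan \cite{DPT}. See \cite{FLOS} for deterministic systems. In \cite{L,DPT} the interaction is continuous for the Wasserstein distance of order $p$, and the control cost grows with a power $p'>p$. The model \eqref{mf}--\eqref{mfcost} corresponds to the excluded case $p'=p=1$. Moving one particle by $N$ costs as much as moving all particles by $1$, and shifts the mean by the same amount. If $\sigma$ grows linearly, as hypothesis (H2) of \cite{Z} allows, the first action also makes the mean random.

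For mean-field singular control, existence of optimal controls is treated by Fu and Horst \cite{FH} and by Bo, Wang and Yu \cite{BWY}, dynamic programming by Denkert and Horst \cite{DH}, and the link with potential games by Amato, Cannerozzi and Ferrari \cite{ACF}. Cao, Guo and Lee \cite{CGL} obtain approximate Nash equilibria of $N$-player singular games from a mean-field game. We know of no published result that identifies $\lim V_N$ for the present model.

Our standing assumptions are (H1)--(H3) below: Lipschitz coefficients with recession functions, $f$ and $h$ bounded below, and $\varphi>0$. We assume no convexity, nondegeneracy or bound on the fuel $|\eta(T)|$. The results are as follows.
\begin{itemize}
\item $V_N$ converges to $\inf_K\V_K$, where $\V_K$ is the value of a mean-field problem with $K$ major players and $\V_0=V$ (Theorem \ref{limit}). The limit can be strictly less than $V$, even in dimension one with smooth bounded costs (Example \ref{ex}).
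\item The planner can beat $V$ in the limit only by spending an amount of order $N$ on a single particle (Theorem \ref{diffuse}).
\item $V_N\to V$ if the recession function of $\sigma$ vanishes on a certain reachable set, for instance if $\sigma$ is bounded. When the recession function of $b$ is linear, this condition is also necessary for $V_N\to V$ to hold for all costs (Theorem \ref{crit}). This includes the bounded drifts of \cite[Section 4]{Z}.
\item No fixed number of major players suffices in all dimensions (Theorem \ref{many}).
\end{itemize}

Major players go back to Huang \cite{H}, and a control problem with stochastic leaders is studied in \cite{ZD}. In those works the major players are part of the model, whereas all particles in \eqref{part} are identical. Describing concentration by recession functions is an idea from the theory of generalized Young measures \cite{DM,AB}, and our separation of scales is in the spirit of concentration-compactness \cite{PL}. For regular controls, Munoz \cite{M} tracks a particle system by a mean-field flow which is recoupled on a time grid. We also recouple on a grid. Since uniform integrability fails here, we match particles by direction and rescale their impulses.

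The paper has three more sections. Section 2 sets up the models and proves estimates that are uniform in their size. Section 3 contains the limit theorem and its consequence for nearly optimal controls. Section 4 compares the limit with $V$ and with $\V_K$.

\section{Notations and Statement of the Problem}

\subsection{The particle model}

Let $U$ be a nonempty compact subset of a Euclidean space, let $P(U)$ be the set of probability measures on $U$, and fix $u_*\in U$. A \emph{control} for a given filtration is a pair $(u,\eta)$ of the following kind. The process $u$ is progressively measurable with values in $U$. The process $\eta$ is adapted, nondecreasing and right-continuous with values in $[0,\infty)^m$, with $\eta(0-)=0$ and $\E|\eta(T)|^2<\infty$. Integrals against $\mathrm{d}\eta$ are taken over closed intervals. The left-continuous convention of \cite{Z} gives the same values (Remark \ref{conv}). On $\R^m$ we use the norm $|a|=\sum_j|a_j|$.

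In \eqref{part}, the $W^i$ are independent $d$-dimensional Brownian motions and each $(u^i,\eta^i)$ is a control for the augmented filtration of $(W^1,\dots,W^N)$. We call this problem $(P_N)$.

The functions $b,\sigma,G,\varphi$ take values in $\R^n,\R^{n\times d},\R^{n\times m},\R^m$, and $f,h$ are real. We write $g$ for any one of $b,\sigma,f,h$, ignoring the arguments on which it does not depend. The following hypotheses are in force throughout.

\begin{enumerate}
\item[\textbf{(H1)}] Each $g$ is continuous, and Lipschitz in $(x,y)$ uniformly in $(t,u)$. For some modulus of continuity $\omega$,
\[|g(t,x,y,u)-g(s,x,y,u)|\le\omega(|t-s|)(1+|x|+|y|).\]
\item[\textbf{(H2)}] The \emph{recession function} $g^\infty(t,x,u)=\lim_{\lambda\to\infty}\lambda^{-1}g(t,\lambda x,0,u)$ exists, and the limit is uniform in $t$, $u$ and $|x|\le1$.
\item[\textbf{(H3)}] $G$ and $\varphi$ are continuous, all components of $\varphi$ are strictly positive, and $f,h$ are bounded below.
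\end{enumerate}

A bounded $g$ satisfies (H2) with $g^\infty=0$.

\subsection{The model with major players}

The following example shows why a larger limit model is needed.

\begin{example}\label{ex}
Take $n=d=m=T=1$, $x_0=0$, $b=0$, $\sigma=x$ and $G=1$. Let $\psi$ be smooth and bounded, with bounded derivatives, and such that $\psi(y)=y/(1+y)$ for $y\ge0$. Put
\[
\mathcal{E}(t)=e^{W(t)-t/2},\qquad c_0=\E\int_0^1\frac{t\,\mathcal{E}(t)^2}{(1+\mathcal{E}(t))^3}\dd t>0,
\]
and let $f=-\psi(y)$, $h=\psi(y)$, $\varphi=c_0/2$.

In the mean-field problem $y(t)=\E\eta(t)$ is nondecreasing, so $\psi(y(1))\ge\int_0^1\psi(y(t))\dd t$. Hence $V=0$, and $\eta=0$ is the only optimal singular control.

In $(P_N)$, give the first particle the impulse $N$ at time $0$ and do nothing else. Then $y$ has the law of $\mathcal{E}$. It\^{o}'s formula for $t\psi(\mathcal{E}(t))$ gives
\[
\E\Big[\psi(\mathcal{E}(1))-\int_0^1\psi(\mathcal{E}(t))\dd t\Big]=-c_0 .
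\]
Therefore $V_N\le-c_0/2<V$ for every $N$.
\end{example}

\begin{definition}
Let $K\ge0$, let $W^0,\dots,W^K$ be independent Brownian motions, and put $\Eb=\E[\,\cdot\,|\,W^1,\dots,W^K]$. In problem $(Q_K)$ one chooses a control $(u^0,\eta)$ for the augmented filtration of $(W^0,\dots,W^K)$, and controls $(u^k,\zeta^k)$, $1\le k\le K$, for that of $(W^1,\dots,W^K)$. The \emph{crowd} $X$ and the \emph{major players} $Y^k$ solve
\begin{equation}\label{major}
\left\{\begin{aligned}
\mathrm{d}X&=b(t,X,y,u^0)\dd t+\sigma(t,X,y)\dd W^0+G\dd\eta,& X(0-)&=x_0,\\
\mathrm{d}Y^k&=b^\infty(t,Y^k,u^k)\dd t+\sigma^\infty(t,Y^k)\dd W^k+G\dd\zeta^k,& Y^k(0-)&=0,\\
y&=\Eb X+Y^1+\dots+Y^K .
\end{aligned}\right.
\end{equation}
The value $\V_K$ is the infimum of
\begin{multline*}
\E\Big[\int_0^Tf(t,X,y,u^0)\dd t+h(X(T),y(T))+\int_0^T\varphi\dd\eta\Big]\\
+\sum_{k=1}^K\E\Big[\int_0^Tf^\infty(t,Y^k,u^k)\dd t+h^\infty(Y^k(T))+\int_0^T\varphi\dd\zeta^k\Big].
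\end{multline*}
\end{definition}

Problem $(Q_0)$ is \eqref{mf}--\eqref{mfcost}. A major player with $\zeta^k=0$ stays at $0$ and costs nothing. Hence
\[
V=\V_0\ge\V_1\ge\V_2\ge\cdots,\qquad\text{and we put}\quad\V_\infty=\inf_K\V_K .
\]

\subsection{Weighted systems}

We now write $(P_N)$ and $(Q_K)$ in a common form. Let $\mathbb{H}=[0,\infty)\times\R^n$. For $p=(w,z)\in\mathbb{H}$ we call $w$ the \emph{weight} of $p$, put $|p|=w+|z|$, and define
\[
\hat g(t,p,y,u)=w\,g(t,z/w,y,u)\quad(w>0),\qquad \hat g(t,p,y,u)=g^\infty(t,z,u)\quad(w=0).
\]
This function is positively homogeneous of degree one in $p$. For $q\in P(U)$ we set $\hat g(t,p,y,q)=\int_U\hat g(t,p,y,u)\,q(\mathrm{d}u)$. Omitting unchanged arguments, we get from (H1)
\begin{equation}\label{lip}
\begin{gathered}
|\hat g(p,y)|\le C(|p|+w|y|),\qquad|\hat g(t,p,y)-\hat g(s,p,y)|\le\omega(|t-s|)(|p|+w|y|),\\
|\hat g((w,z),y)-\hat g((w,z'),y')|\le C(|z-z'|+w|y-y'|).
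\end{gathered}
\end{equation}

\begin{lemma}\label{uc}
For each $\theta>0$ there is $C_\theta$ such that, for all $p,p'\in\mathbb{H}$ and all $t,y,u$,
\[|\hat g(t,p,y,u)-\hat g(t,p',y,u)|\le(1+|y|)\big(\theta|p|+C_\theta|p-p'|\big).\]
\end{lemma}

\begin{proof}
By \eqref{lip} it suffices to compare $(w_1,z)$ and $(w_2,z)$ with $w_1>w_2$. By (H1) and (H2) there is $R$ such that, when $|z|>Rw_1$, both values are within $\frac\theta2(1+|y|)|z|$ of $g^\infty(t,z,u)$. When $|z|\le Rw_1$, put $\lambda=w_2/w_1$. Then $\hat g((w_2,\lambda z),y)=\lambda\hat g((w_1,z),y)$, so the difference is at most
\[(1-\lambda)\big(|\hat g((w_1,z),y)|+C|z|\big)\le C(1+R+|y|)(w_1-w_2).\qedhere\]
\end{proof}

A \emph{weighted system} is given by finitely many independent Brownian motions $W^i$, with augmented filtration $(\F_t)$, by weights $w_i\ge0$ with $\sum_iw_i=1$, and by the conditional expectation $\Eb$ given a subfamily of the $W^i$. We realize $\Eb$ as integration over the remaining Brownian motions. For controls $(u^i,\zeta^i)$ the states $p^i=(w_i,Z^i)$ solve
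\begin{equation}\label{ws}
\begin{gathered}
\mathrm{d}Z^i=\hat b(t,p^i,y,u^i)\dd t+\hat\sigma(t,p^i,y)\dd W^i+G\dd\zeta^i,\\
Z^i(0-)=w_ix_0,\qquad y=\sum_i\Eb Z^i .
\end{gathered}
\end{equation}
Picard iteration gives a unique solution with square-integrable supremum. The cost and the total fuel are
\[
J=\sum_i\E\Big[\int_0^T\hat f(t,p^i,y,u^i)\dd t+\hat h(p^i(T),y(T))+\int_0^T\varphi\dd\zeta^i\Big],\qquad|\zeta|=\sum_i|\zeta^i(T)|.
\]
Problem $(P_N)$ has $w_i=1/N$, $Z^i=X^i/N$, $\zeta^i=\eta^i/N$, and $\Eb$ is the identity. Problem $(Q_K)$ has $w_0=1$ and $w_1=\dots=w_K=0$.

In the rest of this section the constants do not depend on the weighted system. For a process $D$ we put
\[\|D\|=\E\big[\,|D|_{L^2(0,T)}+|D(T)|\,\big].\]

\begin{lemma}\label{stab}
Let $\iota:[0,T]\to[0,T]$ be nondecreasing with $\iota(t)\le t$. Suppose that $\|D^i\|<\infty$ and
\[
D^i(t)=R^i(t)+\int_0^{\iota(t)}\beta^i\dd s+\int_0^{\iota(t)}\gamma^i\dd W^i,
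\]
where $|\beta^i|+|\gamma^i|\le C_0\big(|D^i|+w_i\sum_j\Eb|D^j|\big)$. Then, with $C$ depending only on $C_0$ and $T$,
\[\sum_i\E\sup_t|D^i(t)-R^i(t)|+\sum_i\|D^i\|\le C\sum_i\|R^i\|.\]
\end{lemma}

\begin{proof}
Let $A(t)=\sum_i\E\sup_{s\le t}|D^i(s)-R^i(s)|$. The Burkholder--Davis--Gundy (BDG) inequality, Minkowski's inequality for $\Eb$, and $\sum_i w_i=1$ give
\[A(t)\le C\sum_i\E|D^i|_{L^2(0,t)}<\infty .\]
Write $D^i=R^i+(D^i-R^i)$ and split $(0,t)$ at $t'<t$. This yields
\[A(t)\le C\sum_i\|R^i\|+CA(t')+C\sqrt{t-t'}\,A(t).\]
Since $A(0)=0$, finitely many steps with $C\sqrt{t-t'}\le\frac12$ bound $A(T)$. The bound on $\sum_i\|D^i\|$ follows.
\end{proof}

Apply the lemma to $D^i=Z^i$, with
\[R^i(t)=w_i\Big(x_0+\int_0^tb(s,0,0,u^i)\dd s+\int_0^t\sigma(s,0,0)\dd W^i\Big)+\int_0^tG\dd\zeta^i .\]
Together with (H3), this gives
\begin{equation}\label{apriori}
\sum_i\E\sup_t|Z^i(t)|\le C(1+\E|\zeta|),\qquad C^{-1}\E|\zeta|-C\le J\le C(1+\E|\zeta|).
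\end{equation}
The constant in the first estimate does not depend on $f,h,\varphi$.

\subsection{A uniform time discretization}

Let $\Delta=T/L$, $t_l=l\Delta$ and $\xi^i_l=W^i(t_{l+1})-W^i(t_l)$. A \emph{discrete control} consists of $\F_{t_l}$-measurable pairs $(q^i_l,a^i_l)\in P(U)\times[0,\infty)^m$, $0\le l\le L$, with $a^i_l$ square-integrable, $q^i_0=\delta_{u_*}$ and $a^i_0=0$. In $(Q_K)$, those of the major players may depend only on $W^1,\dots,W^K$. Put
\[
F_l(p,y,q,\xi)=p+\big(0,\ \Delta\,\hat b(t_l,p,y,q)+\hat\sigma(t_l,p,y)\xi\big),\qquad\hat G_la=(0,G(t_l)a).
\]
The Euler scheme $p^i_l=(w_i,Z^i_l)$ starts from $p^i_0=w_i(1,x_0)$. It and its cost are defined by
\begin{gather*}
p^i_{l+1}=F_l(p^i_l,y_l,q^i_l,\xi^i_l)+\hat G_{l+1}a^i_{l+1},\qquad y_l=\sum_i\Eb Z^i_l,\\
J^\Delta=\sum_i\E\Big[\Delta\sum_{l<L}\hat f(t_l,p^i_l,y_l,q^i_l)+\hat h(p^i_L,y_L)+\sum_{l\le L}\varphi(t_l)\cdot a^i_l\Big].
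\end{gather*}
For $t\in[t_l,t_{l+1})$ write $\underline t=t_l$ and $\overline t=t_{l+1}$, and let $\underline T=\overline T=T$. Lemma \ref{stab} with $\iota(t)=\underline t$, applied to piecewise constant interpolations, gives
\begin{equation}\label{implip}
|J^\Delta(q,a)-J^\Delta(q,\tilde a)|\le C\,\E\sum_{i,l}|a^i_l-\tilde a^i_l|,
\end{equation}
with $C$ independent of $\Delta$.

Fix a Borel map $\Psi:P(U)\times[0,1)\to U$ such that $\Psi(q,\cdot)$ has law $q$ under Lebesgue measure. We pass between the two kinds of control as follows.
\begin{itemize}
\item \emph{Sampling.} Given $(u,\zeta)$, define for $l\ge1$ the measure $q^i_l=\Delta^{-1}\int_{t_{l-1}}^{t_l}\delta_{u^i(s)}\dd s$, and define $a^i_l$ by $a^i_1+\dots+a^i_l=\zeta^i(t_l)$.
\item \emph{Realization.} Given $(q,a)$, let $u^i(t)=\Psi(q^i_l,(t-t_l)/\Delta)$ on $[t_l,t_{l+1})$ and $\zeta^i(t)=\sum_{t_l\le t}a^i_l$.
\end{itemize}
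In both cases $|\zeta|=\sum_{i,l}|a^i_l|$.

\begin{lemma}[\textbf{Uniform chattering lemma}]\label{euler}
In both cases $|J-J^\Delta|\le\varepsilon(\Delta)(1+\E|\zeta|)$. Here $\varepsilon(\Delta)$ does not depend on the weighted system and tends to $0$ with $\Delta$.
\end{lemma}

\begin{proof}
We may assume that $\omega$ is also a modulus of continuity of $G$ and $\varphi$. Put $e=(\sqrt\Delta+\omega(\Delta))(1+\E|\zeta|)$. We first show that
\begin{equation}\label{osc}
\sum_i\big(\|Z^i-Z^i(\underline{\,\cdot\,})\|+\|Z^i-Z^i(\overline{\,\cdot\,})\|\big)\le Ce .
\end{equation}
If $A$ has finite variation, then $|A-A(\underline{\,\cdot\,})|_{L^2(0,T)}\le\sqrt\Delta\operatorname{Var}(A)$. If $M=\int\gamma\dd W^i$, then
\[M(s)-M(\underline s)=\int_0^T\mathbf{1}_{(\underline s,s]}(r)\gamma(r)\dd W^i(r).\]
As a function of $s$, the indicator has $L^2(0,T)$-norm at most $\sqrt\Delta$. A continuous martingale $H$ with values in a Hilbert space and $H(0)=0$ satisfies $\E\sup|H|\le C\,\E[H]_T^{1/2}$, see \cite{MR}. Hence
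\[\E|M-M(\underline{\,\cdot\,})|_{L^2(0,T)}\le C\sqrt\Delta\,\E|\gamma|_{L^2(0,T)}.\]
The same arguments apply to $\overline s$, and \eqref{osc} follows from \eqref{lip} and \eqref{apriori}. By Minkowski's inequality, $y$ satisfies the same bound.

On $[t_l,t_{l+1})$, and at $T$ when $l=L$, put $D^i=Z^i(t_l)-Z^i_l$. Let $B^i_l=\hat b(t_l,p^i(t_l),y(t_l),q^i_l)$. We apply Lemma \ref{stab} with $\iota(t)=\underline t$ and, on $[t_l,t_{l+1})$,
\[\beta^i=B^i_l-\hat b(t_l,p^i_l,y_l,q^i_l),\qquad\gamma^i=\hat\sigma(t_l,p^i(t_l),y(t_l))-\hat\sigma(t_l,p^i_l,y_l).\]
The remainder is piecewise constant, with
\begin{align*}
R^i(t_k)={}&\Big(\int_0^{t_k}G\dd\zeta^i-\sum_{l\le k}G(t_l)a^i_l\Big)\\
&+\int_0^{t_k}\big[\hat\sigma(s,p^i(s),y(s))-\hat\sigma(\underline s,p^i(\underline s),y(\underline s))\big]\dd W^i\\
&+\Big(\int_0^{t_k}\hat b(s,p^i(s),y(s),u^i(s))\dd s-\Delta\sum_{l<k}B^i_l\Big).
\end{align*}
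The first term is at most $C\omega(\Delta)|\zeta^i(T)|$ for $k\ge1$. For $k=0$ it is at most $C|\zeta^i(T)|$, and this value is taken on an interval of length $\Delta$. The second term contributes at most $Ce$ to $\sum_i\|R^i\|$, by BDG, \eqref{lip}, \eqref{apriori} and \eqref{osc}.

In the third term, freeze $(s,p^i(s),y(s))$ at $\underline s$ in the case of realization and at $\overline s$ in the case of sampling. The total error is at most $Ce$. What remains is $0$ in the first case. In the second it is the telescoped sum $\Delta(B^i_k-B^i_0)$, which \eqref{apriori} controls.

Hence $\sum_i\|R^i\|\le Ce$, and so $\sum_i\|D^i\|\le Ce$. Treating $f$ like $b$ and $\varphi$ like $G$, and using \eqref{lip} for $h$, we obtain $|J-J^\Delta|\le Ce$.
\end{proof}

\section{Limit of the Particle Optimal Control Problem}

\subsection{The limit theorem}

\begin{theorem}\label{limit}
Let (H1)--(H3) hold. Then $\lim_{N\to\infty}V_N=\V_\infty$.
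\end{theorem}

The proof rests on four lemmas. The first gives the upper bound. Take a control of $(Q_K)$, and regard $(u^0,\eta,X)$ as a functional of $(W^0,\dots,W^K)$. For $K<i\le N$, let $(u^i,\eta^i,\check X^i)$ be the same functional with $W^i$ in place of $W^0$. For $k\le K$, give particle $k$ the control $(u^k,N\zeta^k)$. We call the result the \emph{induced control} of $(P_N)$.

\begin{lemma}\label{upper}
As $N\to\infty$, the cost of the induced control converges to the cost of the given control of $(Q_K)$.
\end{lemma}

\begin{proof}
Put $\check Z^k=Y^k$ for $k\le K$, $\check Z^i=\check X^i/N$ for $i>K$, and $\check y=\sum_i\check Z^i$. Let $y$ be as in \eqref{major}. Given $W^1,\dots,W^K$, the $\check X^i$ are independent copies of $X$. Hence $\sup_t\E|\check y(t)-y(t)|^2=O(1/N)$.

Compare $\hat g(t,(1/N,\check Z^i),\check y,u^i)$ with the coefficient that actually occurs in the equation or the cost of $\check Z^i$. For $i>K$ the difference is at most $C|\check y-y|/N$. For $i\le K$ it is at most $\theta|Y^i|+(C_\theta+C|\check y|)/N$, by \eqref{lip} and by Lemma \ref{uc} at $y=0$. Since $\theta$ is arbitrary, the sum over $i$ of the norms $\|\cdot\|$ of these differences tends to $0$.

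Lemma \ref{stab} and BDG now give $\sum_i\|Z^i-\check Z^i\|\to0$. The convergence of the costs follows from \eqref{lip}.
\end{proof}

For the lower bound we turn a control of $(P_N)$ into a control of $(Q_N)$ with almost the same cost. We begin by bounding the total fuel.

\begin{lemma}\label{fuel}
For all $C_1,\varepsilon>0$ there is $M$, independent of $N$, with the following property. Every control of $(P_N)$ with $\E|\zeta|\le C_1$ can be replaced by a control $(u,\tilde\zeta)$ with $\tilde\zeta\le\zeta$ and $|\tilde\zeta|\le M$ a.s., at an additional cost of at most $\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Xi(t)=\sum_i(|Z^i(t)|+|\zeta^i(t)|)$ and $\lambda_0=1+|x_0|$. By \eqref{apriori},
\[\int_0^\infty P(\sup\Xi>\lambda)\dd\lambda\le C .\]
So for $M>\lambda_0$ there is $\lambda\in[\lambda_0,M]$ with $\lambda P(\sup\Xi>\lambda)\le C/\log(M/\lambda_0)$.

Let $\tau=\inf\{t\le T:\Xi(t)>\lambda\}$, with $\inf\emptyset=\infty$. Put $\tilde\zeta(t)=\zeta(t)$ for $t<\tau$ and $\tilde\zeta(t)=\zeta(\tau-)$ for $t\ge\tau$. Then $|\tilde\zeta|\le\lambda$. The new state $\tilde Z$ agrees with $Z$ before $\tau$, and $\sum_i|\tilde Z^i(\tau)|\le\lambda$ on $\{\tau\le T\}$. The first estimate in \eqref{apriori}, applied from time $\tau$ conditionally on $\F_\tau$, gives
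\[\E\Big[\mathbf{1}_{\{\tau\le T\}}\sum_i\sup_{t\ge\tau}|\tilde Z^i(t)|\Big]\le C\lambda P(\tau\le T).\]
By (H3), the original cost incurred from $\tau$ on is at least $-C$. The cost therefore increases by at most $C\lambda P(\tau\le T)\le C/\log(M/\lambda_0)$.
\end{proof}

The next lemma attaches to a member of the crowd a particle $I$ and a factor $\rho$, so that each particle is represented exactly once on average. For each $\kappa\in(0,1)$, fix finitely many Lipschitz, positively homogeneous functions $\chi_j\ge0$ on $\mathbb{H}$ such that $\sum_j\chi_j(p)=|p|$ and
\[\chi_j(p)\chi_j(p')>0\quad\Longrightarrow\quad\Big|\frac{p}{|p|}-\frac{p'}{|p'|}\Big|\le\kappa .\]
They are obtained by extending a Lipschitz partition of unity on the compact set $\{|p|=1\}$.

\begin{lemma}[\textbf{Matching lemma}]\label{match}
Let $\Theta$ be an integrable random point of $\mathbb{H}\setminus\{0\}$, let $\vartheta$ be an independent uniform variable, and let $s^1,\dots,s^N\in\mathbb{H}\setminus\{0\}$. Put $A_j=\E\chi_j(\Theta)$ and $B_j=\sum_i\chi_j(s^i)$. There are Borel functions $I\in\{1,\dots,N\}$ and $\rho\ge0$ of $(\Theta,\vartheta,(s^i),(A_j))$ such that $\rho\le|\Theta|/\min_i|s^i|+N/\kappa$ and
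\begin{gather}
\E[\rho\mathbf{1}_{\{I=i\}}]=1\quad\text{for every }i,\label{exact}\\
\E|\Theta-\rho s^I|\le2\kappa\,\E|\Theta|+\kappa\sum_i|s^i|+\sum_j|A_j-B_j|.\label{merr}
\end{gather}
\end{lemma}

\begin{proof}
Omit the indices $j$ with $A_j=B_j=0$, and put
\[
\pi_i=\sum_j\frac{\chi_j(\Theta)\chi_j(s^i)}{|\Theta|(A_j\vee B_j)},\qquad
\beta_i=\frac{\E[|\Theta|\pi_i]}{|s^i|}=\sum_j\frac{A_j}{A_j\vee B_j}\,\frac{\chi_j(s^i)}{|s^i|}.
\]
Then $\sum_i\pi_i\le1$, $\beta_i\le1$, and
\[
\E\Big[|\Theta|\Big(1-\sum_i\pi_i\Big)\Big]=\sum_j(A_j-B_j)^+,\qquad\sum_i(1-\beta_i)|s^i|=\sum_j(B_j-A_j)^+ .
\]
Given $\Theta$, use $\vartheta$ to select one of the following outcomes:
\begin{enumerate}
\item[(a)] for each $i$, with probability $(1-\kappa)\pi_i$: $I=i$ and $\rho=|\Theta|/|s^i|$;
\item[(b)] for each $i$, with probability $\kappa/N$: $I=i$ and $\rho=N(1-(1-\kappa)\beta_i)/\kappa$;
\item[(c)] with the remaining probability: $I=1$ and $\rho=0$.
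\end{enumerate}
Outcomes (a) and (b) contribute $(1-\kappa)\beta_i$ and $1-(1-\kappa)\beta_i$ to the left side of \eqref{exact}, which proves that identity. The contributions of (a), (b), (c) to the left side of \eqref{merr} are at most
\[\kappa\E|\Theta|,\qquad\kappa\E|\Theta|+\kappa\sum_i|s^i|+\sum_j(B_j-A_j)^+,\qquad\sum_j(A_j-B_j)^+ .\qedhere\]
\end{proof}

We can now split a particle control into a crowd and major players, provided its impulses are either very small or macroscopic.

\begin{lemma}\label{split}
Fix $\Delta,M,r>0$ and a positive sequence $r_N\to0$. For $N$ in an infinite set, let $(q^i_l,a^i_l)$ be discrete controls of $(P_N)$ such that, almost surely, $\sum_{i,l}|a^i_l|\le M$ and no $|a^i_l|$ lies in $(r_N,r]$. Then there are discrete controls of $(Q_N)$, with the same expected total fuel, such that:
\begin{enumerate}
\item[(i)] major player $i$ uses $q^i_l$ and the impulses $\alpha^i_l=a^i_l\mathbf{1}_{\{|a^i_l|>r\}}$;
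\item[(ii)] the difference between the two discrete costs tends to $0$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Brownian motions $W^1,\dots,W^N$ of $(P_N)$ for the major players and add an independent $W^0$. In this proof $\Eb$ is integration over $W^0$. Limits of random variables are in probability, and constants may depend on $\Delta,M,r$.

The map $F_l$ is positively homogeneous in $p$, and it does not depend on $y$ when $p$ has weight $0$. By \eqref{lip} and Lemma \ref{uc}, if $p$ has weight $w$,
\begin{equation}\label{F1}
|F_l(p,y,q,\xi)|\le C(1+|\xi|)(|p|+w|y|),
\end{equation}
\begin{multline}\label{F2}
|F_l(p,y',q,\xi)-F_l(p',y,q,\xi)|\\
\le(1+|\xi|)\big[Cw|y'-y|+(1+|y|)(\theta|p|+C_\theta|p-p'|)\big].
\end{multline}

\emph{Step 1: small and large parts.} Let $p^i_l,y_l$ be the Euler scheme of $(P_N)$. Starting from $s^i_0=p^i_0$ and $z^i_0=0$, define
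\begin{gather*}
s^{i,-}_{l+1}=F_l(s^i_l,y_l,q^i_l,\xi^i_l),\qquad s^i_{l+1}=s^{i,-}_{l+1}+\hat G_{l+1}(a^i_{l+1}-\alpha^i_{l+1}),\\
z^i_{l+1}=F_l(z^i_l,y_l,q^i_l,\xi^i_l)+\hat G_{l+1}\alpha^i_{l+1}.
\end{gather*}
Thus $z^i_l=(0,Y^i_l)$ is the scheme of major player $i$ under the control (i).

We have $|y_l|\le\sum_i|p^i_l|$. Induction on $l$, using \eqref{F1} and Minkowski's inequality given $\F_{t_l}$, shows that $y_l$ and $\sum_i(|p^i_l|+|s^i_l|+|z^i_l|)$ are bounded in $L^2$ uniformly in $N$. Moreover $\sum_i|s^i_0|^2=O(1/N)$ and
\[\E\sum_i|s^i_{l+1}|^2\le C\,\E\sum_i|s^i_l|^2+\frac CN\E|y_l|^2+CMr_N .\]
Hence, for every $l$,
\begin{equation}\label{dust}
\E\sum_i|s^i_l|^2\to0 .
\end{equation}

Let $\mathcal{B}_l$ be the set of $i$ such that $\alpha^i_k\ne0$ for some $k\le l$. It is $\F_{t_l}$-measurable and has at most $M/r$ elements. By \eqref{dust} and the Cauchy--Schwarz inequality, $\sum_{i\in\mathcal{B}_l}|s^i_l|\to0$. For $i\notin\mathcal{B}_l$ we have $p^i_l=s^i_l$ and $z^i_l=0$.

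We claim that $d_l=\sum_{i\in\mathcal{B}_l}|p^i_l-z^i_l|\to0$. Clearly $d_0=0$. For $i\in\mathcal{B}_{l+1}\setminus\mathcal{B}_l$ we have $p^i_{l+1}-z^i_{l+1}=s^i_{l+1}$, and the sum of these terms tends to $0$. For the other indices \eqref{F2} gives
\[
\E\Big[\sum_{i\in\mathcal{B}_l}|p^i_{l+1}-z^i_{l+1}|\,\Big|\,\F_{t_l}\Big]\le C(1+|y_l|)\Big(\theta\sum_i|p^i_l|+C_\theta d_l\Big)+Cr_N .
\]
Since $\theta$ is arbitrary, the claim follows by induction. With Lemma \ref{uc} we conclude that
\begin{equation}\label{add}
\sum_i(p^i_l-s^i_l-z^i_l)\to0,\qquad\sum_i\big[\hat g(p^i_l)-\hat g(s^i_l)-\hat g(z^i_l)\big]\to0,
\end{equation}
where the omitted arguments of $\hat g$ are $t_l,y_l,q^i_l$.

\emph{Step 2: the control of the crowd.} For $l\ge1$ let $\vartheta_l$ be a uniform variable which is a function of the Brownian bridge of $W^0$ on $[t_{l-1},t_l]$. The $\vartheta_l$ are independent of each other, of all $\xi^0_k$, and of $W^1,\dots,W^N$.

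We define the state $\Theta_l=(1,X_l)$ and the control $(\tilde q_l,\tilde a_l)$ of the crowd recursively, starting from $\Theta_0=(1,x_0)$, $\tilde q_0=\delta_{u_*}$ and $\tilde a_0=0$. Put
\[\tilde y_l=\Eb X_l+\sum_iY^i_l,\qquad\Theta^-_{l+1}=F_l(\Theta_l,\tilde y_l,\tilde q_l,\xi^0_l).\]
Apply Lemma \ref{match} under $\Eb$ to $\Theta^-_{l+1}$, $\vartheta_{l+1}$ and $(s^{i,-}_{l+1})_i$, with a deterministic $\kappa=\kappa_{N,l+1}$ to be chosen in Step 3. This gives $(I_{l+1},\rho_{l+1})$. Set
\[
\tilde q_{l+1}=q^{I_{l+1}}_{l+1},\quad
\tilde a_{l+1}=\rho_{l+1}\big(a^{I_{l+1}}_{l+1}-\alpha^{I_{l+1}}_{l+1}\big),\quad
\Theta_{l+1}=\Theta^-_{l+1}+\hat G_{l+1}\tilde a_{l+1}.
\]
These variables are $\F_{t_{l+1}}$-measurable. Since $\rho_{l+1}\le N|\Theta^-_{l+1}|+N/\kappa$, induction shows that $\tilde a_{l+1}$ and $\Theta_{l+1}$ are square-integrable. We have therefore defined a discrete control of $(Q_N)$, and its Euler scheme is $(\Theta_l,z^i_l,\tilde y_l)$.

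By \eqref{exact}, $\Eb\tilde a_l=\sum_i(a^i_l-\alpha^i_l)$. So the expected fuel and the cost of the impulses are the same in both systems. By \eqref{F1},
\[\Eb|\Theta^-_{l+1}|+\Eb|\Theta_{l+1}|\le C\Big(\Eb|\Theta_l|+\sum_i|z^i_l|+M\Big).\]
Hence these conditional moments, and $\tilde y_l$, are bounded in $L^2$ uniformly in $N$ and in the choice of the $\kappa_{N,l}$.

\emph{Step 3: the crowd follows the small parts.} We choose the $\kappa_{N,l}$ inductively so that
\[e_l=\Eb|\Theta_l-\rho_ls^{I_l}_l|\to0 .\]
For $l=0$ take $\rho_0=N$ and an auxiliary independent uniform label $I_0$, over which $\Eb$ also integrates. The control does not use $I_0$. Then \eqref{exact} holds, $\tilde q_0=q_0^{I_0}$, and $e_0=0$.

Suppose that $e_l\to0$. By \eqref{exact}, $\Eb\Theta_l-\sum_is^i_l\to0$, so \eqref{add} gives $\tilde y_l-y_l\to0$. By homogeneity and \eqref{F2},
\[\Eb\big|\Theta^-_{l+1}-\rho_lF_l(s^{I_l}_l,y_l,q^{I_l}_l,\xi^0_l)\big|\to0 .\]
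Let $\chi$ be Lipschitz and positively homogeneous on $\mathbb{H}$. Under $\Eb$, the increment $\xi^0_l$ is independent of $(I_l,\rho_l)$. Therefore \eqref{exact} gives
\[
\Eb\big[\rho_l\,\chi\big(F_l(s^{I_l}_l,y_l,q^{I_l}_l,\xi^0_l)\big)\big]=\sum_i\E\big[\chi(s^{i,-}_{l+1})\,\big|\,\F_{t_l}\big].
\]
Given $\F_{t_l}$, the $s^{i,-}_{l+1}$ are independent. The mean square distance between the right side and $\sum_i\chi(s^{i,-}_{l+1})$ is thus at most $C_\chi\big(\E\sum_i|s^i_l|^2+\E|y_l|^2/N\big)$, which tends to $0$ by \eqref{dust}. Hence
\[\Eb\chi(\Theta^-_{l+1})-\sum_i\chi(s^{i,-}_{l+1})\to0 .\]
So for each fixed $\kappa$ the last sum in \eqref{merr} tends to $0$. This remains true if $\kappa=\kappa_{N,l+1}$ tends to $0$ slowly enough, and then the whole right side of \eqref{merr} tends to $0$. The impulses cancel in the difference that defines $e_{l+1}$, so
\[e_{l+1}=\Eb\big|\Theta^-_{l+1}-\rho_{l+1}s^{I_{l+1},-}_{l+1}\big|\to0 .\]

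\emph{Step 4: the costs.} For $g=f,h$, Step 3, \eqref{lip}, Lemma \ref{uc} and \eqref{exact} give
\[\Eb\,\hat g(t_l,\Theta_l,\tilde y_l,\tilde q_l)-\sum_i\hat g(t_l,s^i_l,y_l,q^i_l)\to0 .\]
This expression and those in \eqref{add} are bounded in $L^2$, so their expectations also tend to $0$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
Lemma \ref{upper} gives $\limsup V_N\le\V_K$ for every $K$. For the lower bound, take controls of $(P_N)$ whose costs $J_N$ converge along a subsequence to $\liminf V_N$. By \eqref{apriori} they satisfy $\E|\zeta|\le C_1$.

Fix $\varepsilon>0$. Apply Lemma \ref{fuel}, and then sample with a step $\Delta$ such that $\varepsilon(\Delta)(1+C_1)\le\varepsilon$. We obtain discrete controls with $\sum_{i,l}|a^i_l|\le M$ and with cost at most $J_N+2\varepsilon$.

The measures
\[\nu_N(A)=\E\sum_{i,l}|a^i_l|\,\mathbf{1}_{\{|a^i_l|\in A\}}\]
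on $[0,M]$ have mass at most $C_1$. Along a further subsequence they converge weakly to a measure $\nu$. Choose $r\in(0,M]$ with $\nu((0,r])<\varepsilon$. For each $r'\in(0,r)$ we have $\limsup\nu_N([r',r])<\varepsilon$. Hence there is a sequence $r_N\to0$ with $\nu_N((r_N,r])\le\varepsilon$ for large $N$. Delete all impulses whose size lies in $(r_N,r]$. By \eqref{implip} the cost changes by at most $C\varepsilon$, where $C$ does not depend on $\Delta$ or $M$.

Lemma \ref{split} now applies. We realize the resulting discrete control of $(Q_N)$ and use Lemma \ref{euler}, obtaining
\[\V_\infty\le\V_N\le J_N+(C+3)\varepsilon+o(1).\]
Since $\varepsilon$ is arbitrary, $\V_\infty\le\liminf V_N$.
\end{proof}

\subsection{Concentration of nearly optimal controls}

\begin{theorem}\label{diffuse}
Let (H1)--(H3) hold. For $N$ in an infinite set, take controls of $(P_N)$ such that $N^{-1}\max_i|\eta^i(T)|\to0$ in probability. Then $\liminf J_N\ge V$.
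\end{theorem}

\begin{proof}
We may pass to a subsequence along which $J_N$ tends to its lower limit, and assume that this limit is finite. We repeat the preceding proof. After truncation and sampling, $\max_{i,l}|a^i_l|\to0$ in probability. Hence, for every $r'>0$,
\[\nu_N([r',M])\le M\,P\big(\max_{i,l}|a^i_l|\ge r'\big)\to0 .\]
We can therefore take $r=M$. Then all $\alpha^i_l$ vanish, and the major players of Lemma \ref{split} stay at $0$.

For almost every fixed path of $(W^1,\dots,W^N)$, the control $(\tilde q_l,\tilde a_l)$ is a discrete control of $(Q_0)$ with Euler scheme $\Theta_l$. By Lemma \ref{euler} its discrete cost is at least $V-\varepsilon(\Delta)(1+\sum_l\Eb|\tilde a_l|)$. Taking expectations gives $V\le J_N+(C+3)\varepsilon+o(1)$.
\end{proof}

\begin{corollary}
Let (H1)--(H3) hold.
\begin{enumerate}
\item[(i)] Suppose that $\V_\infty<V$. For every sequence of controls with $J_N-V_N\to0$ there is $c>0$ such that $\liminf_NP(\max_i|\eta^i(T)|>cN)>0$.
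\item[(ii)] Impose in $(P_N)$ the constraint $|\eta^i(T)|\le c_N$ for all $i$, where $c_N\to\infty$. The constrained values converge to $V$ if $c_N/N\to0$, and to $\V_\infty$ if $c_N/N\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If (i) failed, Theorem \ref{diffuse} would apply along a subsequence and contradict Theorem \ref{limit}.

The lower bounds in (ii) are Theorems \ref{diffuse} and \ref{limit}. For the upper bounds, truncate each component of the singular controls of $(Q_K)$ at a large constant. By Lemma \ref{stab} this changes the cost by an arbitrarily small amount. The induced controls satisfy the constraint for large $N$, when $K=0$ in the first case and for every $K$ in the second. Now apply Lemma \ref{upper}.
\end{proof}

\section{Comparison with the Mean-field Optimal Control Problem}

\subsection{A condition for the mean-field limit}

Let $\mathcal{R}(t)$ be the set of values at time $t$ of the solutions of
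\begin{equation}\label{ode}
z(t)=\int_0^tb^\infty(s,z(s),u(s))\dd s+\int_0^tG(s)\dd\zeta(s),
\end{equation}
as $(u,\zeta)$ ranges over the deterministic controls. We introduce the condition
\begin{enumerate}
\item[\textbf{(H4)}] $\sigma^\infty(t,z)=0$ for all $t\in[0,T]$ and $z\in\mathcal{R}(t)$.
\end{enumerate}
For bounded $b$ and constant $G$, it says that $\sigma^\infty$ vanishes on the convex cone generated by the columns of $G$.

\begin{theorem}\label{crit}
Let $b,\sigma$ satisfy (H1) and (H2), and let $G$ be continuous.
\begin{enumerate}
\item[(i)] If (H4) holds, then $V_N\to V$ for all $f,h,\varphi$ satisfying (H1)--(H3).
\item[(ii)] Suppose that $b^\infty(t,x,u)=A(t)x$ for a matrix function $A$, and that (H4) fails. Then there are $f,h,\varphi$ satisfying (H1)--(H3), with $f$ and $h$ bounded, such that $\lim V_N\le\V_1<V$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a control of $(Q_K)$ with cost $J$. The pathwise solution of \eqref{ode} with control $(u^k,\zeta^k)$ is adapted. By (H4) it solves the equation of $Y^k$, so it equals $Y^k$.

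For an integer $j\ge1$, define a control of $(Q_{jK})$ as follows. Keep the control of the crowd, and replace major player $k$ by $j$ major players, each using $(u^k,\zeta^k/j)$. By homogeneity and (H4), each of them has the state $Y^k/j$, whichever Brownian motion drives it. So $X$, $y$ and the cost are unchanged.

By Lemma \ref{upper} the costs of the induced controls tend to $J$. These controls satisfy
\[
\frac1N\,\E\max_i|\eta^i(T)|\le\frac1j\sum_{k}\E|\zeta^k(T)|+\Big(\frac{\E|\eta(T)|^2}N\Big)^{1/2}.
\]
Let $j\to\infty$ slowly with $N$. Theorem \ref{diffuse} gives $J\ge V$. Thus $\V_K=V$ for all $K$, and Theorem \ref{limit} yields $V_N\to V$.

(ii) We construct a cost which refunds the price of creating a major player and then rewards its noise.

\emph{Step 1: a noisy major player.} The function $A$ is continuous by (H2). If $\Phi$ is its transition matrix, \eqref{ode} reads $z(t)=\int_0^t\Phi(t,s)G(s)\dd\zeta(s)$. Some solution has $\sigma^\infty(t_*,z(t_*))\ne0$, and by right-continuity we may assume $t_*>0$.

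Approximate $\mathrm{d}\zeta$ weakly on $[0,t_*]$ by atomic measures. We may then assume that $\zeta$ consists of impulses $a_1,\dots,a_k$ at times $0<\tau_1<\dots<\tau_k<t_*$, each along one coordinate axis, with $v_j=G(\tau_j)a_j\ne0$. In particular $\sigma^\infty(t,z(t))\ne0$ on an interval.

In $(Q_1)$ use this $\zeta$ for the major player, with $\eta=0$ and $u^0=u^1=u_*$. Put $\Gamma(t)=\sigma^\infty(t,Y^1(t))$ and $b_0=b-A(t)x$. Then
\begin{equation}\label{meaneq}
\mathrm{d}y=\big(Ay+\Eb b_0(t,X,y,u_*)\big)\dd t+\Gamma\dd W^1+G\dd\zeta .
\end{equation}
We have $\E\int_0^T|\Gamma|^2\dd t>0$, because otherwise $Y^1=z$ and $\sigma^\infty(t,z(t))=0$ for almost every $t$.

\emph{Step 2: a test function.} Choose smooth functions $\chi_0,\dots,\chi_k\ge0$ on $[0,T]$ with sum $1$, such that $\chi_j(\tau_j)=1$ for $j\ge1$ and $\chi_0>0$ away from the $\tau_j$. With $\langle y\rangle=(1+|y|^2)^{1/2}$, let
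\[\Lambda(t,y)=-\chi_0(t)\langle y\rangle-\sum_{j=1}^k\chi_j(t)\frac{v_j\cdot y}{|v_j|}.\]
Then $|\nabla\Lambda|\le1$ and $\Lambda(\tau_j,y+v_j)-\Lambda(\tau_j,y)=-|v_j|$. The Hessian $D^2\Lambda$ is bounded, and it is negative definite unless $t$ is one of the $\tau_j$. Hence
\[c_1=-\frac12\,\E\int_0^T\operatorname{tr}\big(\Gamma\Gamma^*D^2\Lambda(t,y(t))\big)\dd t>0 .\]

Let $G_i$ be the columns of $G$, and put $\varphi^0_i=\max(|G_i|,c)$. We take $c>0$ so small that $\varphi^0(\tau_j)\cdot a_j=|v_j|$ for all $j$. Fix $\varepsilon>0$ with $2\varepsilon\sum_j|v_j|\le c_1/4$, and set $\varphi=(1+2\varepsilon)\varphi^0$.

Let $\varrho:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$ put $\Lambda_R=\Lambda\,\varrho(R^{-1}\log\langle y\rangle)$. This function has compact support and equals $\Lambda$ where $\langle y\rangle\le e^R$. Since $|\Lambda|\le\langle y\rangle$, we have $|\nabla\Lambda_R|\le1+C/R$ and $|D^2\Lambda_R|\le C$. By dominated convergence, the quantity
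\begin{multline*}
\Sigma_R=\sum_j\E\big[\Lambda_R(\tau_j,y(\tau_j))-\Lambda_R(\tau_j,y(\tau_j-))\big]+\int_0^T\varphi\dd\zeta\\
+\frac12\,\E\int_0^T\operatorname{tr}\big(\Gamma\Gamma^*D^2\Lambda_R(t,y(t))\big)\dd t
\end{multline*}
tends to $2\varepsilon\sum_j|v_j|-c_1$ as $R\to\infty$. Fix $R$ such that $\Sigma_R\le-c_1/2$ and $|\nabla\Lambda_R|\le1+\varepsilon$.

\emph{Step 3: the cost.} Let $\pi_S$ be the projection onto the ball of radius $S$ in $\R^n$, and define
\begin{align*}
h(x,y)&=\Lambda_R(T,y)-\Lambda_R(0,x_0),\\
f(t,x,y,u)&=-\partial_t\Lambda_R(t,y)-\nabla\Lambda_R(t,y)\cdot\big(A(t)y+b_0(t,\pi_Sx,y,u)\big).
\end{align*}
These functions are bounded, uniformly continuous, and Lipschitz in $(x,y)$. So (H1)--(H3) hold, with $f^\infty=h^\infty=0$. Since $b_0^\infty=0$ and $\Lambda_R$ has compact support,
\[\big|\nabla\Lambda_R(t,y)\cdot\big(b_0(t,x,y,u)-b_0(t,\pi_Sx,y,u)\big)\big|\le\theta_S|x|,\]
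where $\theta_S\to0$ as $S\to\infty$. It\^{o}'s formula for $\Lambda_R$ along \eqref{meaneq}, with \eqref{apriori}, shows that
\[\V_1\le\Sigma_R+C\theta_S\le-c_1/2+C\theta_S .\]
Here and below $C$ does not depend on $S$.

For any control of $(Q_0)$, the mean $y=\E X$ has finite variation and satisfies $\mathrm{d}y=(Ay+\E b_0)\dd t+G\dd\E\eta$. In the chain rule for $\Lambda_R(t,y(t))$, the last term contributes at least $-(1+\varepsilon)\int_0^T\varphi^0\dd\E\eta$, jumps included. By \eqref{apriori} the cost is therefore at least
\[\varepsilon c\,\E|\eta(T)|-C\theta_S\big(1+\E|\eta(T)|\big).\]
For large $S$ this gives $V\ge-C\theta_S>-c_1/2+C\theta_S\ge\V_1$.
\end{proof}

\subsection{The number of major players}

The infimum over $K$ in Theorem \ref{limit} cannot be restricted to a fixed finite range.

\begin{theorem}\label{many}
Let $c_0$ be the constant of Example \ref{ex}. In each dimension $n$ there are data satisfying (H1)--(H3) such that $\V_K\ge-K$ for all $K$, and $\V_K\le-c_0K/2$ for $K\le n$. In particular, $\lim V_N<\V_K$ whenever $n>2K/c_0$.
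\end{theorem}

\begin{proof}
Take $d=T=1$, $m=n$, $x_0=0$, $b=0$, $\sigma=x$, and let $G$ be the identity. With $\psi$ as in Example \ref{ex}, put
\[
h=\sum_j\psi(y_j),\qquad f=-\sum_j\psi(y_j)+\sum_j|x_j|-\max_j|x_j|,\qquad\varphi_j=c_0/2 .
\]
Then $h^\infty=0$ and $f^\infty(x)=\sum_j|x_j|-\max_j|x_j|\ge0$.

In $(Q_K)$ all states have nonnegative coordinates, so $0\le Y^k_j\le y_j$. Each $y_j$ is the sum of $\sum_k\int Y^k_j\dd W^k$ and a nondecreasing process. Since $\psi$ increases on $[0,\infty)$, It\^{o}'s formula for $t\psi(y_j(t))$ gives
\begin{align*}
\E\Big[\psi(y_j(1))-\int_0^1\psi(y_j)\dd t\Big]&\ge-\sum_k\E\int_0^1\frac{t\,(Y^k_j)^2}{(1+y_j)^3}\dd t\\
&\ge-\sum_k\E\int_0^1\min(1,Y^k_j)\dd t .
\end{align*}
Bounding the term of the largest coordinate by $1$, we have $\sum_j\min(1,Y^k_j)\le1+f^\infty(Y^k)$. Hence every control costs at least $-K$.

For $K\le n$, give major player $k$ the $k$th unit vector as an impulse at time $0$, and do nothing else. Each major player stays on its own axis, where $f^\infty=0$. By the computation in Example \ref{ex}, the cost is $-c_0K/2$. Finally, $\lim V_N\le\V_n\le-c_0n/2$.
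\end{proof}

\begin{remark}\label{conv}
The values $V$, $V_N$ and $\V_K$ do not change under the conventions of \cite{Z}. For $P(U)$-valued regular controls, the proof of Lemma \ref{euler} applies to sampling without change, and realization then produces a strict control. Left-continuity of the singular control only forbids an impulse $a$ at time $T$. Such an impulse can be replaced by $\E[a\,|\,\F_{T-\varepsilon}]$ at time $T-\varepsilon$. By Lemma \ref{stab} and martingale convergence, the change in cost tends to $0$ with $\varepsilon$.
\end{remark}

\begin{remark}
The maximum principle does not detect the gap between $V$ and $\lim V_N$. In Example \ref{ex}, the adjoint equation (4.3.1) of \cite{Z} at the optimum $\eta=0$ has the solution $p(t)=t$, $q=0$. Thus $\varphi+Gp\ge c_0/2$ on all of $[0,1]$. Nevertheless, in every particle system the control $\eta=0$ misses the optimal value by at least $c_0/2$.
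\end{remark}

\end{document}
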